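# The exact price of uniform exploration in multi-fidelity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AETC-OPT algorithm of Dixon, Gorodetsky, Jakeman, Narayan, and Xu estimates a high-fidelity mean by evaluating all models jointly, regressing on a selected subset, and estimating the low-fidelity means optimally. We ask how far its asymptotic loss can exceed the variance of the optimally allocated multilevel best linear unbiased estimator. We determine the worst case exactly, as a function $\Gamma(r)$ of the ratio $r$ between the cost of all models and the cost of the high-fidelity model. The value $r$ suggested by the existing analysis is correct if and only if $r\ge4$. For cheap low-fidelity models, $\Gamma(r)=2r-1-O((r-1)^2)$. We then show that pruning the exploration phase removes the dependence on costs: for every ensemble, evaluating the high-fidelity model in one well-chosen group loses at most a factor of 4. This constant is sharp, and it does not improve if any fixed number of groups is allowed.

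## 1. Introduction

Multi-fidelity Monte Carlo methods estimate the mean of an expensive model with the help of cheaper, correlated models. Multilevel Monte Carlo [9], multi-fidelity Monte Carlo [11], and approximate control variates [10] each prescribe which models are evaluated together. Multilevel best linear unbiased estimators (MLBLUEs) [14] allow every group of models and optimize the number of samples of each group. The optimal MLBLUE is therefore the usual benchmark. For known covariance, it is also minimax among estimators based on a fixed allocation [4, Theorem 2].

In practice, the covariance must be learned. The adaptive explore-then-commit (AETC) algorithm [17] learns it by evaluating all models at common inputs. The same samples are used to fit a linear regression Monte Carlo (LRMC) estimator, and the high-fidelity model is never evaluated afterwards. Dixon et al. [6] improved the exploitation phase by estimating the low-fidelity means with an MLBLUE. Their algorithm, AETC-OPT, nearly matches the benchmark in experiments.

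Two restrictions separate AETC-OPT from the benchmark. The high-fidelity model occurs in a single group, which contains all the models. In addition, the coefficients come from least squares on a subset, regardless of the cost of estimating the mean of the fitted function. Reference [6, Theorem 4.14] shows that the first restriction costs an MLBLUE at most the factor $r$. The comparison between LRMC and that MLBLUE [6, Theorem 4.12] has a remainder whose relative size need not vanish as the budget grows. Accordingly, the final comparison with the benchmark is marked as empirical in [6, Figure 1].

Other results concern different aspects of the problem. Reference [15] bounds the complexity of MLBLUEs for convergent model hierarchies. Reference [4, Theorem 3] shows, under a uniqueness condition, that a consistent covariance estimate suffices to reach the benchmark asymptotically when all groups may be used. To our knowledge, the price of the LRMC structure itself has not been determined.

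This article determines that price for every $r$ (Theorem 4.1). It then asks whether the loss comes from using *one* high-fidelity group or from putting *all* models in it. One suitable group is always within a factor of 4 of the benchmark (Theorem 4.4), and in the worst case no bounded number of groups does better (Theorem 4.5). Table 1 summarizes the results.

| Estimator | Groups containing the high-fidelity model | Worst-case ratio to the optimal MLBLUE |
|---|---|---|
| MLBLUE | all models | at most $r$ [6] |
| AETC | all models | $\infty$ |
| AETC-OPT without subset selection | all models | $2r-1$ |
| AETC-OPT | all models | $\Gamma(r)$ |
| Pruned LRMC, least squares | one chosen group | between $4$ and $3+2\sqrt2$ |
| Pruned LRMC, optimized coefficients | one chosen group | $4$ |
| MLBLUE | $K$ chosen groups, $K$ fixed | $4$ |

*Table 1. Worst cases over all covariances and numbers of models. The first four rows fix $r>1$, and the last three allow arbitrary costs. All rows but the first are proved here.*

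The upper bounds combine Elfving's description of optimal designs [5, 8, 13] with a Poisson version of Maurey's empirical method [12]. The main work lies in the matching lower bounds, whose constructions borrow ideas from secret sharing [2, 16] and from flat limits of interpolation spaces [7].

Section 2 reviews the estimators. Section 3 introduces pruned exploration and two lemmas. Section 4 states the main results, and Section 5 evaluates them for the ensembles in [6]. The proofs are in the Appendices.

## 2. Background

### 2.1. MLBLUEs

Let $[n]=\{1,\dots,n\}$ and $[n]_+=\{0\}\cup[n]$. An *ensemble* consists of square-integrable outputs $Q_0,\dots,Q_n$ with positive definite covariance, together with deterministic costs $c_i>0$. The goal is to estimate the mean $\mu_0$ of $Q_0$ under a budget $B$. A joint sample of a group $T\subseteq[n]_+$ costs $c_T=\sum_{i\in T}c_i$. We choose the unit of cost so that
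$$c_0=1,\qquad c_{[n]}=\rho,\qquad c_{[n]_+}=r=1+\rho .$$
As in the asymptotic analysis of [6], sample sizes are real numbers.

None of the losses below depends on the means, so we identify each output with its centered version. Let $H$ be the span of the outputs, with covariance as the inner product. Write $V_T=\operatorname{span}\{Q_i:i\in T\}$, and let $P_T$ be the orthogonal projection onto $V_T$. For a family $\mathcal F$ of nonempty groups, define
$$N_{\mathcal F}(v)=\min\Big\{\sum_{T\in\mathcal F}\sqrt{c_T}\,\|v_T\|:\ v_T\in V_T,\ \sum_{T\in\mathcal F}v_T=v\Big\},\tag{2.1}$$
with value $\infty$ if there is no such decomposition. We write $N_S$ when $\mathcal F$ consists of all nonempty subsets of $S$, and $N=N_{[n]_+}$. The function $N_S$ is a norm on $V_S$. The following is a form of Elfving's theorem for multiresponse experiments [13, Theorem 3.3].

**Lemma 2.1.** *The smallest variance of an MLBLUE for $a^\top\mu$ that uses groups in $\mathcal F$ and budget $B$ is $N_{\mathcal F}(\sum_i a_iQ_i)^2/B$. Moreover, if $z\in H$ and $\kappa>0$ satisfy $\|P_Tz\|^2\le\kappa^2c_T$ for all $T\in\mathcal F$, then*
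$$N_{\mathcal F}(v)\ge\langle z,v\rangle/\kappa .\tag{2.2}$$

In particular, the benchmark is $\mathsf{MSE}^*=N(Q_0)^2/B$.

### 2.2. LRMC/AETC-OPT

AETC-OPT draws $q$ joint samples of all models and regresses $Q_0$ on a subset $S\subseteq[n]$. It spends the remaining budget on an optimal MLBLUE for the mean of the fitted function, using groups contained in $S$. Under the linear-model and regularity assumptions of [6, Lemmas 3.2 and 4.6], the conditional mean-squared error is asymptotic to
$$\frac{\sigma_S^2}{q}+\frac{\gamma(S)}{B-rq},\qquad \sigma_S=\|Q_0-P_SQ_0\|,\qquad \gamma(S)=N_S(P_SQ_0)^2,$$
where we have used Lemma 2.1 to rewrite $\gamma(S)$. Minimizing over $q$ and $S$ gives
$$\mathcal L_S^*=\frac{\big(\sqrt r\,\sigma_S+N_S(P_SQ_0)\big)^2}{B},\qquad \mathcal L^*=\min_{S\subseteq[n]}\mathcal L_S^*.\tag{2.3}$$
The empty set is allowed and corresponds to spending the whole budget on exploration. The original AETC loss has the same form, with $\gamma(S)$ replaced by $c_S\|P_SQ_0\|^2$.

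When the minimizer is unique, the algorithm identifies it and the optimal $q$ asymptotically almost surely [6, Theorem 4.8]. We therefore call $\mathcal L^*$ the loss of AETC-OPT. Our results concern this leading-order quantity, which is defined for every ensemble, and not finite-budget errors.

## 3. Pruned Exploration

### 3.1. A Generalized Loss

AETC-OPT pays for the unselected models throughout exploration. Suppose instead that only $Q_0$ and $Q_S$ are evaluated in that phase. For a fixed $u=b^\top Q_S\in V_S$, consider
$$\bar\mu_0-b^\top\bar\mu_S+\widehat{b^\top\mu_S}.$$
Here bars denote averages over $q$ joint samples, and the last term is an independent optimal MLBLUE based on subsets of $S$. This estimator is unbiased. Its variance at the best $q$ is
$$\mathcal L^{\rm pr}(S,u)=\frac{\big(\sqrt{1+c_S}\,\|Q_0-u\|+N_S(u)\big)^2}{B}.\tag{3.1}$$
Least squares corresponds to $u=P_SQ_0$. Minimizing (3.1) over $u$ is instead a convex problem of square-root lasso type [1], in which the penalty is the cost of exploitation.

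### 3.2. Sparsification

Fix a decomposition $Q_0=\sum_Tv_T$ attaining $N(Q_0)$, and put
$$F_{\rm h}=\sum_{T\ni0}\sqrt{c_T}\|v_T\|,\qquad F_{\rm l}=\sum_{T\not\ni0}\sqrt{c_T}\|v_T\|,\qquad \theta=\frac{F_{\rm h}}{F_{\rm h}+F_{\rm l}}.\tag{3.2}$$
Since $Q_0\notin V_{[n]}$, we have $F_{\rm h}>0$. The number $\theta$ is the share of the budget that the corresponding MLBLUE spends on groups containing the high-fidelity model.

The low-fidelity part of this decomposition may involve a very expensive set of models. The first lemma replaces it by a function of a cheaper set, without increasing the expected cost of exploitation.

**Lemma 3.1 (Sparsification).** *For every $\tau>0$, there is a random pair $(S,u)$ with $S\subseteq[n]$ and $u\in V_S$ such that*
$$\mathbb E\|Q_0-u\|^2\le F_{\rm h}^2+\frac{F_{\rm l}^2}{\tau},\qquad \mathbb E N_S(u)\le F_{\rm l},\qquad \mathbb E c_S\le\rho\big(1-e^{-\tau/\rho}\big)\le\tau .$$

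The second lemma says that using least squares is no worse than paying for the selected models a second time.

**Lemma 3.2 (Cost of least squares).** *For $S\subseteq[n]$, $u\in V_S$, and $a>0$,*
$$\sqrt a\,\sigma_S+N_S(P_SQ_0)\le\sqrt{a+c_S}\,\|Q_0-u\|+N_S(u).$$

The proofs of Lemmas 2.1, 3.1, and 3.2 are in Appendix A.

## 4. Theoretical Analysis

### 4.1. AETC-OPT vs MLBLUEs

For $r>1$ and $\rho=r-1$, define
$$\Psi_r(f)=\inf_{\tau>0}\sqrt{\big(2r-1-\rho e^{-\tau/\rho}\big)\Big(1+\frac{f^2}{\tau}\Big)},\qquad \Gamma(r)=\sup_{f\ge0}\Big(\frac{\Psi_r(f)+f}{1+f}\Big)^2.\tag{4.1}$$

**Theorem 4.1.** *For every $r>1$,*
$$\sup\frac{\mathcal L^*}{\mathsf{MSE}^*}=\Gamma(r),$$
*where the supremum is over all ensembles with cost ratio $r$. The supremum is unchanged if the outputs are required to be jointly Gaussian and the low-fidelity costs are required to be equal.*

Gaussian outputs satisfy the linear-model assumption of [6] for every subset. Thus the loss in Theorem 4.1 is not caused by misspecification.

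**Corollary 4.2.** *The function $\Gamma$ has the following properties.*

1. *$r\le\Gamma(r)\le\min\{2r-1,\max\{r,4\}\}$.*
2. *$\Gamma(r)=r$ if and only if $r\ge4$.*
3. *$\sqrt{\Gamma(r)}\ge\sqrt{2r-1}-\rho^2/\sqrt e$. Hence $\Gamma(r)=2r-1-O(\rho^2)$ as $r\downarrow1$.*
4. *If $r\le7/4$, then*
$$\Gamma(r)=\Big(\frac{\sqrt{2r-1}+f_*}{1+f_*}\Big)^2,\qquad f_*^2=\rho^2\max_{x>0}\frac{x}{(2r-1)e^x-\rho}.\tag{4.2}$$

For cheap low-fidelity models, the worst-case relative excess of AETC-OPT is thus asymptotically twice the bound $r-1$ that holds for an MLBLUE with uniform exploration. This does not contradict [6, Theorem 4.14], which allows arbitrary coefficients. For $r\ge4$, least squares adds nothing to the worst case.

The next result separates the roles of the two ingredients of AETC-OPT. Optimal exploitation makes the worst case finite, and subset selection lowers it from $2r-1$ to $\Gamma(r)$.

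**Proposition 4.3.** *Fix $r>1$. The supremum of $\mathcal L^*_{[n]}/\mathsf{MSE}^*$ is $2r-1$. The ratio of the original AETC loss, with optimal subset selection, to $\mathsf{MSE}^*$ is unbounded.*

The upper bound in Theorem 4.1, the corollary, and the proposition are proved in Appendix B. The lower bound is proved in Appendix C. In the ensembles constructed there, every added model can reveal a little more of the residual of $Q_0$. Least squares must use this information, although its mean is expensive to estimate. We tune the rate at which it is revealed so that no subset beats (4.1) in the limit.

### 4.2. One Group vs Many Groups

The factor $\Gamma(r)$ grows without bound as models are added. Pruning removes this dependence.

**Theorem 4.4.** *For every ensemble, with $\theta$ as in (3.2),*
$$\min_{S\subseteq[n]}\ \min_{u\in V_S}\mathcal L^{\rm pr}(S,u)\le(2-\theta)^2\,\mathsf{MSE}^*\le4\,\mathsf{MSE}^*,\tag{4.3}$$
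$$\min_{S\subseteq[n]}\mathcal L^{\rm pr}(S,P_SQ_0)\le\big(1+\sqrt2\,(1-\theta)\big)^2\,\mathsf{MSE}^*\le(3+2\sqrt2)\,\mathsf{MSE}^*.\tag{4.4}$$

By (4.4), every ensemble has a subensemble on which the loss of unmodified AETC-OPT is within a factor $5.83$ of the optimal MLBLUE *for the full ensemble*. No ordering or separation of costs is required.

One might expect the constant 4 to decrease if several groups may contain the high-fidelity model. Let $\mathsf{MSE}^{(K)}$ be the smallest variance of an MLBLUE for $\mu_0$ that uses at most $K$ such groups and any number of low-fidelity groups.

**Theorem 4.5.** *For every integer $K\ge1$,*
$$\sup\frac{\mathsf{MSE}^{(K)}}{\mathsf{MSE}^*}=\sup\frac{\mathsf{MSE}^{(K)}}{\mathsf{MSE}^{(K+1)}}=4,$$
*where the suprema are over all ensembles. They are unchanged if the outputs are Gaussian and every low-fidelity model is cheaper than the high-fidelity model.*

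Since $\mathsf{MSE}^{(1)}\le\mathcal L^{\rm pr}(S,u)$, the constant 4 in (4.3) is optimal. The best constant in (4.4) lies in $[4,\,3+2\sqrt2]$, and we do not determine it. Both theorems are proved in Appendix D.

**Remark 4.6.** Theorem 4.4 also holds for monotone subadditive group costs, such as the cascading costs in [4]. Its proof needs only the bound $\mathbb Ec_S\le\tau$ from Lemma 3.1, and this bound follows from subadditivity.

## 5. Numerical Illustration

Because $\Gamma$ depends only on costs, it can be computed before any model is run. Table 2 evaluates (4.2) for the costs reported in [6, Section 5]. No simulation is involved.

| Ensemble | $r$ | $\Gamma(r)$ | $2r-1$ |
|---|---|---|---|
| Linear elasticity, 5 models | 1.021 | 1.041 | 1.042 |
| Ice sheet, 7 models | 1.176 | 1.319 | 1.352 |
| Ice sheet, 13 models | 1.729 | 2.064 | 2.457 |

*Table 2. Guarantees for $\mathcal L^*/\mathsf{MSE}^*$, rounded to three decimals. They assume selection over all subsets, whereas the ice-sheet experiments in [6] use a restricted list.*

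For the elasticity costs, the loss of AETC-OPT is within about 4.1% of the benchmark for every possible covariance. This explains the close agreement observed for that problem.

## 6. Conclusion

We have determined the worst-case loss of AETC-OPT relative to the optimal MLBLUE for every cost ratio. Its unbounded growth comes from evaluating all models during exploration. Restricting the high-fidelity model to one group, or to any fixed number of groups, has a worst-case price of exactly 4. The extremal ensembles contain very many models, so the sharp constants for a fixed small $n$ remain open, as does the best constant in (4.4).

## Appendix A. Proofs in Sections 2 and 3

### A.1. Proof of Lemma 2.1

For given sample sizes $m_T$, the MLBLUE has the least variance among unbiased sums of group sample means of linear combinations $v_T\in V_T$. Since the outputs are linearly independent, unbiasedness for every mean vector is equivalent to $\sum_Tv_T=\sum_ia_iQ_i$. If $\sum_Tc_Tm_T\le B$, the Cauchy–Schwarz inequality bounds the variance by
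$$\sum_T\frac{\|v_T\|^2}{m_T}\ge\frac1B\Big(\sum_T\sqrt{c_T}\|v_T\|\Big)^2 .$$
Equality holds when the budget is exhausted and $m_T\propto\|v_T\|/\sqrt{c_T}$. For (2.2), any decomposition of $v$ satisfies
$$\langle z,v\rangle=\sum_T\langle P_Tz,v_T\rangle\le\kappa\sum_T\sqrt{c_T}\|v_T\|.\qquad\square$$

### A.2. Proof of Lemma 3.1

Let $w=\sum_{T\not\ni0}v_T$. Every group containing $0$ costs at least 1, so
$$\|Q_0-w\|\le F_{\rm h},\qquad N_{[n]}(w)\le F_{\rm l}.\tag{A.1}$$
If $F_{\rm l}=0$, take $(S,u)=(\emptyset,0)$. Otherwise, let $T$ range over the low-fidelity groups with $v_T\ne0$. Let $\pi_T$ be independent Poisson variables with means
$$\nu_T=\frac{\tau\|v_T\|}{F_{\rm l}\sqrt{c_T}},\qquad\text{so that}\qquad\sum_Tc_T\nu_T=\tau .$$
Set $S=\bigcup_{\pi_T>0}T$ and $u=\sum_T(\pi_T/\nu_T)v_T$. Then $\mathbb Eu=w$ and
$$\mathbb E\|Q_0-u\|^2=\|Q_0-w\|^2+\sum_T\frac{\|v_T\|^2}{\nu_T}\le F_{\rm h}^2+\frac{F_{\rm l}^2}{\tau}.$$
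The decomposition defining $u$ uses only subsets of $S$, so $\mathbb EN_S(u)\le F_{\rm l}$.

The last estimate is a Poisson coverage calculation of the kind used in submodular maximization [3]. Put $\bar\nu_i=\sum_{T\ni i}\nu_T$. Then $\sum_ic_i\bar\nu_i=\tau$, and Jensen's inequality with weights $c_i/\rho$ gives
$$\mathbb Ec_S=\sum_{i\in[n]}c_i(1-e^{-\bar\nu_i})\le\rho(1-e^{-\tau/\rho}).\qquad\square$$

### A.3. Proof of Lemma 3.2

Let $\delta=\|P_SQ_0-u\|$. The triangle inequality gives $N_S(P_SQ_0)\le\sqrt{c_S}\,\delta+N_S(u)$. Since $\sigma_S^2+\delta^2=\|Q_0-u\|^2$, the Cauchy–Schwarz inequality gives $\sqrt a\,\sigma_S+\sqrt{c_S}\,\delta\le\sqrt{a+c_S}\,\|Q_0-u\|$. $\square$

## Appendix B. Proofs in Section 4.1

Write $t(\tau)=\rho(1-e^{-\tau/\rho})$, so that
$$\Psi_r(f)^2=\inf_{\tau>0}\,(r+t(\tau))(1+f^2/\tau).\tag{B.1}$$

### B.1. Proof of the upper bound in Theorem 4.1

Apply Lemma 3.2 with $a=r$ to the random pair in Lemma 3.1. Taking expectations and using the Cauchy–Schwarz inequality,
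$$\sqrt{B\mathcal L^*}\le\sqrt{(r+t(\tau))(F_{\rm h}^2+F_{\rm l}^2/\tau)}+F_{\rm l}\qquad(\tau>0).$$
With $f=F_{\rm l}/F_{\rm h}$, this yields $\sqrt{B\mathcal L^*}\le F_{\rm h}(\Psi_r(f)+f)$. Since $\sqrt{B\,\mathsf{MSE}^*}=F_{\rm h}(1+f)$, the bound follows. $\square$

### B.2. Proof of Corollary 4.2

Let $\phi(f)=(\Psi_r(f)+f)/(1+f)$.

*Part 1.* We have $\phi(0)=\sqrt r$. Letting $\tau\to\infty$ in (B.1) gives $\Psi_r\le\sqrt{2r-1}$, hence $\phi\le\sqrt{2r-1}$. For $f>0$, the choice $\tau=\sqrt r f$ and the bound $t(\tau)\le\tau$ give $\Psi_r(f)\le\sqrt r+f$. Hence $\phi\le\max\{\sqrt r,2\}$.

*Part 2.* The case $r\ge4$ follows from part 1. If $r<4$, choose $\tau_0$ so small that $\lambda=t(\tau_0)/\tau_0$ satisfies $1+\sqrt\lambda>\sqrt r$. For $\tau\le\tau_0$, concavity gives $t(\tau)\ge\lambda\tau$, so the product in (B.1) is at least $(\sqrt r+\sqrt\lambda f)^2$. For $\tau>\tau_0$, it is at least $r+t(\tau_0)$. Thus $\Psi_r(f)\ge\sqrt r+\sqrt\lambda f$ for small $f>0$, and then $\phi(f)>\sqrt r$.

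*Part 3.* Put $x=\tau/\rho$. The product in (B.1) is at least $2r-1$ exactly when
$$(r+t(\tau))f^2/\tau\ge\rho e^{-x}.\tag{B.2}$$
For any $r>1$, this holds for all $\tau$ exactly when $f\ge f_*$, with $f_*$ defined in (4.2). Therefore $\Psi_r(f_*)=\sqrt{2r-1}$. Also $f_*^2\le\rho^2\max_x xe^{-x}=\rho^2/e$ and $\sqrt{2r-1}-1\le\rho$. It follows that $\phi(f_*)\ge\sqrt{2r-1}-\rho^2/\sqrt e$.

*Part 4.* The function $\phi$ decreases on $[f_*,\infty)$. For $0<f<f_*$, the infimum in (B.1) is attained at a finite $\tau>0$ where (B.2) fails. Stationarity gives
$$e^{-x}(1+f^2/\tau)=(r+t(\tau))f^2/\tau^2<e^{-x}/x,$$
so $x<1$. By the same identity, the $f$-derivative of the square root in (4.1) at this $\tau$ equals $e^{-x/2}$.

Since $\Psi_r^2$ is concave in $f^2$, the function $\Psi_r$ is locally Lipschitz on $(0,\infty)$. Consequently $\Psi_r'\ge e^{-1/2}$ almost everywhere on $(0,f_*)$. There,
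$$(1+f)\phi'=1+\Psi_r'-\phi\ge1+e^{-1/2}-\sqrt{2r-1}>0$$
when $r\le7/4$. As $\phi$ is continuous at $0$, its maximum is at $f_*$. $\square$

### B.3. Proof of Proposition 4.3

Lemma 3.2 with $S=[n]$ and $u=w$, together with (A.1), gives $\sqrt{B\mathcal L^*_{[n]}}\le\sqrt{2r-1}\,F_{\rm h}+F_{\rm l}$. For equality of the ratio, take $n=1$, unit variances, and squared correlation $\rho/(2r-1)$. Then $B\mathcal L^*_{[1]}=2r-1$ and $N(Q_0)\le1$.

For AETC, take independent standard normal variables $\xi_i$ and set
$$Q_3=\xi_3,\qquad Q_2=\xi_2/\epsilon,\qquad Q_1=Q_2+\xi_1/\sqrt\epsilon,\qquad Q_0=Q_1+\xi_0,$$
with $(c_1,c_2,c_3)=(\epsilon,\epsilon^2,\rho-\epsilon-\epsilon^2)$. Telescoping gives $N(Q_0)\le1+2\sqrt{1+\epsilon}$. If $1\notin S$, then $\sigma_S^2\ge1/\epsilon$. If $1\in S$, then $c_S\|P_SQ_0\|^2\ge1/\epsilon$. Let $\epsilon\to0$. $\square$

## Appendix C. Proof of the lower bound in Theorem 4.1

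Fix $r>1$ and $f>0$, and write $\Psi=\Psi_r(f)$. We construct ensembles for which
$$N(Q_0)\le1+f+o(1),\qquad \min_S\big(\sqrt r\,\sigma_S+N_S(P_SQ_0)\big)\ge\Psi+f-o(1).\tag{C.1}$$
This suffices, because the value at $f=0$ in (4.1) is the limit of the values as $f\downarrow0$.

### C.1. A residual profile

Let $\varphi(t)=-\rho\log(1-t/\rho)$ for $0\le t<\rho$. This is the inverse of $\tau\mapsto\rho(1-e^{-\tau/\rho})$. The ratio $\varphi(t)/t$ is increasing and tends to 1 at zero. By (B.1), we have $r<\Psi^2\le r+\rho$ and
$$1+f^2/\varphi(t)\ge\Psi^2/(r+t)\qquad(0<t<\rho).\tag{C.2}$$
Put $t_-=\sqrt r\,\Psi-r$ and $t_+=\Psi^2-r$, so that $0<t_-<t_+\le\rho$. Define the continuous, positive, nonincreasing function
$$\sigma(t)=\begin{cases}1,&t\le t_-,\\ \sqrt r\,\Psi/(r+t),&t_-\le t\le t_+,\\ \sqrt r/\Psi,&t\ge t_+,\end{cases}$$
and let $G=1-\sigma^2$. Apart from very cheap subsets, a subset of cost about $t$ will have residual standard deviation $\sigma(t)$.

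**Lemma C.1.** *For every $t\in(0,\rho)$, there are $\beta\in[0,f]$ and $\lambda\ge0$ such that*
$$\beta^2\varphi(t')/f^2+\lambda^2G(t')\le t'\qquad(0<t'\le t),\tag{C.3}$$
$$\sqrt r\,\sigma(t)+\beta+\lambda G(t)\ge\Psi.\tag{C.4}$$

*Proof.* We first check that $G(t)/t$ is nondecreasing on $(0,t_+]$. It vanishes up to $t_-$. On $[t_-,t_+]$, it equals $(2r+t-rt_+/t)/(r+t)^2$, whose derivative is
$$\frac{3r(t_+/t-1)+(r^2t_+/t^2-t)}{(r+t)^3}.$$
This is nonnegative because $t\le t_+<r$.

For $t_-\le t\le t_+$, put
$$A=G(t)+f^2/\varphi(t),\qquad\lambda=\sqrt{t/A},\qquad\beta=\lambda f^2/\varphi(t).$$
Then (C.3) is an equality at $t'=t$. It holds for smaller $t'$ because its left side divided by $t'$ is nondecreasing. By (C.2),
$$A\ge\frac{\Psi^2}{r+t}-\frac{r\Psi^2}{(r+t)^2}=\frac{t\Psi^2}{(r+t)^2}.$$
Thus $\beta+\lambda G(t)=\sqrt{tA}\ge t\Psi/(r+t)$. Adding $\sqrt r\,\sigma(t)=r\Psi/(r+t)$ proves (C.4).

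For $t<t_-$, use the pair chosen at $t_-$. For $t>t_+$, take $\beta=0$ and $\lambda=\Psi$. Since $G(t_+)=t_+/\Psi^2$, the monotonicity above and the constancy of $G$ beyond $t_+$ give (C.3). The left side of (C.4) is then $(r+t_+)/\Psi=\Psi$.

In every case, (C.3) and $\varphi(t)\ge t$ imply $\beta\le f$. $\square$

### C.2. Ensembles with prescribed spans

**Lemma C.2.** *Let $\Lambda\in\mathbb R^{M\times n}$ have rank $M$, where $1\le M<n$. Let $X_1,\dots,X_M,U_1,\dots,U_{n-M}$ be linearly independent vectors in a Euclidean space. For $S\subseteq[n]$, define*
$$\mathcal Y(S)=\{y\in\mathbb R^M:\operatorname{supp}(\Lambda^\top y)\subseteq S\},\qquad d(S)=|S|-\dim\mathcal Y(S),$$
$$V_S^\infty=\{y^\top X:y\in\mathcal Y(S)\}+\operatorname{span}\{U_1,\dots,U_{d(S)}\}.$$
*Then $d$ is nondecreasing under inclusion and $0\le d(S)\le n-M$. For all large $L$, there is a basis $Q_1^L,\dots,Q_n^L$ of the span of the given vectors with the following properties. Each $V_S^L=\operatorname{span}\{Q_i^L:i\in S\}$ contains $y^\top X$ for all $y\in\mathcal Y(S)$. As $L\to\infty$, the orthogonal projection $P_S^L$ onto $V_S^L$ converges to the projection $P_S^\infty$ onto $V_S^\infty$.*

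*Proof.* Let $R_S$ denote restriction to the coordinates in $S$. The orthogonal complement of $R_S(\ker\Lambda)$ in $\mathbb R^S$ consists of the vectors $\Lambda^\top y$ supported in $S$. Hence $d(S)=\dim R_S(\ker\Lambda)$, which proves the claims about $d$.

Choose $w_1,\dots,w_{n-M}\in\ker\Lambda$ such that $R_Sw_1,\dots,R_Sw_{d(S)}$ are linearly independent for every $S$. A generic choice works, since each of these finitely many conditions is the nonvanishing of a nonzero polynomial. Set
$$Q^L=\Lambda^\top(\Lambda\Lambda^\top)^{-1}X+\sum_{k=1}^{n-M}L^{n-k}w_kU_k .$$
For $y\in\mathcal Y(S)$, we have $y^\top X=(\Lambda^\top y)^\top Q^L\in V_S^L$.

For $k\le d(S)$, choose $a_k$ supported in $S$ with $a_k^\top w_l=\mathbf 1_{\{k=l\}}$ for $l\le d(S)$. Then $L^{k-n}a_k^\top Q^L$ belongs to $V_S^L$ and converges to $U_k$. Thus $V_S^L$, whose dimension is at most $|S|$, contains $|S|$ vectors converging to a basis of $V_S^\infty$. For large $L$ they form a basis of $V_S^L$, and the projections converge. $\square$

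### C.3. The construction

**Step 1: Costs and supports.** For a large integer $p$, put
$$\epsilon=\rho/p,\qquad M=p^2,\qquad s=p^{-1/3},$$
and assume $2s<t_-$. Index the low-fidelity models by pairs $(\omega,i)\in[p]^M\times[D]$. There are $n=p^MD$ models, each of cost $h=\rho/n$. Choose $D>M$ so large that $(M+1)h\le s$ and
$$\rho\Big(1-\frac MD\Big)\Big(1-\Big(1-\frac1p\Big)^m\Big)-Mh\ge\rho(1-e^{-m/p})\qquad(1\le m\le M).\tag{C.5}$$
This is possible because $(1-1/p)^m<e^{-m/p}$. Define
$$\Lambda_{j,(\omega,i)}=\mathbf 1_{\{\omega_j=1\}}\,i^{\,j}.$$
The support of each row of $\Lambda$ has cost $\epsilon$.

Suppose $y$ has $m\ge1$ nonzero entries. A fraction $1-(1-1/p)^m$ of the indices $\omega$ have $\omega_j=1$ for some $j\in\operatorname{supp}y$. For each such $\omega$, the entry $(\Lambda^\top y)_{(\omega,i)}$ is a nonzero polynomial in $i$ of degree at most $M$. It is therefore nonzero for at least $D-M$ values of $i$. In particular, $\Lambda$ has rank $M$.

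With the notation of Lemma C.2, put $t_S=h\,d(S)$. Then $t_S$ is nondecreasing in $S$, and
$$c_S-Mh\le t_S\le c_S,\qquad t_S<\rho .$$
Let $J(S)$ be the union of the supports of the vectors in $\mathcal Y(S)$. Some vector in this subspace has support exactly $J(S)$. The preceding count and (C.5) give $t_S\ge\rho(1-e^{-|J(S)|/p})$, that is,
$$\epsilon|J(S)|\le\varphi(t_S).\tag{C.6}$$

**Step 2: Outputs.** Let $U_0,\dots,U_{n-M},\xi_1,\dots,\xi_M$ be independent standard normal variables. Put $k_0=\lceil s/h\rceil$, so that $(k_0+M)h\le2s<t_-$. Define
$$Z=U_{k_0}/s,\qquad X_j=Z+f\xi_j/\sqrt\epsilon,\qquad g_k=\sqrt{G(kh)-G((k-1)h)},$$
$$Q_0=Z+\sum_{k=1}^{n-M}g_kU_k+\sigma((n-M)h)\,U_0 .$$
Note that $g_k=0$ for $k\le k_0$ and that $\|Q_0-Z\|=1$.

Take the low-fidelity outputs from Lemma C.2. The resulting ensemble is Gaussian, and it is nonsingular for large $L$ because the coefficient of $U_0$ is positive. We first let $L\to\infty$ with $p$ and $D$ fixed. There are finitely many subsets, so this limit is uniform in $S$. We then let $p\to\infty$.

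**Step 3: The benchmark.** Let $S_0$ be any set of $k_0+M$ low-fidelity models. Then $c_{S_0}\le2s$ and $d(S_0)\ge k_0$, so $Z^L=P_{S_0}^LZ$ converges to $Z$. With $\bar X=M^{-1}\sum_jX_j$, write
$$Q_0=(Q_0-Z^L)+(Z^L-\bar X)+\sum_{j=1}^MX_j/M .$$
Assign these terms to the group $\{0\}\cup S_0$, the group $[n]$, and the supports of the rows of $\Lambda$, respectively. This gives
$$\limsup_{L\to\infty}N(Q_0)\le\sqrt{1+2s}+f/\sqrt p+\sqrt{f^2+\rho s}.\tag{C.7}$$

**Step 4: Subsets with $t_S<s$.** Here $d(S)<k_0$, so $V_S^\infty$ is contained in the orthogonal sum
$$W_S=\operatorname{span}\{U_k:1\le k<k_0\}\oplus\operatorname{span}\{X_j:j\in J(S)\}.$$
The vector $Q_0-Z$ is orthogonal to both $Z$ and $W_S$. By (C.6),
$$\lim_{L\to\infty}\sigma_S^2\ge\operatorname{dist}(Z,W_S)^2=\frac1{s^2+\epsilon|J(S)|/f^2}\ge\frac1{s^2+\varphi(s)/f^2}.\tag{C.8}$$
The right side tends to infinity with $p$.

**Step 5: Subsets with $t_S\ge s$.** Write $t=t_S$. Since $d(S)\ge k_0$,
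$$P_S^\infty Q_0=Z+\sum_{k=1}^{d(S)}g_kU_k,\qquad\lim_{L\to\infty}\sigma_S=\sigma(t).$$
Take $\beta$ and $\lambda$ from Lemma C.1, and define
$$z=s(f+\beta)U_{k_0}-\frac{\beta\sqrt\epsilon}{f}\sum_{j=1}^M\xi_j+\lambda\sum_{k=1}^{n-M}g_kU_k .$$
Then $\langle z,X_j\rangle=f$ for every $j$, and $\langle z,P_S^\infty Q_0\rangle=f+\beta+\lambda G(t)$. We now bound $\|P_T^\infty z\|$ for each nonempty $T\subseteq S$.

Suppose first that $t_T<s$, so that $V_T^\infty\subseteq W_T$. The vector $z$ is orthogonal to the first summand of $W_T$, and the Gram matrix of the $X_j$ dominates $(f^2/\epsilon)I$. Hence
$$\|P_T^\infty z\|^2\le\epsilon|J(T)|\le\varphi(t_T)\le\frac{\varphi(s)}s\,c_T .$$

Suppose next that $s\le t_T\le t$. Then $V_T^\infty$ lies in the span of $U_1,\dots,U_{d(T)}$ and the $\xi_j$ with $j\in J(T)$. By (C.6) and (C.3),
$$\|P_T^\infty z\|^2\le s^2(f+\beta)^2+\frac{\beta^2\varphi(t_T)}{f^2}+\lambda^2G(t_T)\le4f^2s^2+t_T\le(1+4f^2s)\,c_T .$$

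Let $\kappa_p^2=\max\{\varphi(s)/s,\,1+4f^2s\}$. Apply (2.2) for finite $L$ and pass to the limit. Since $\kappa_p\ge1$, (C.4) gives
$$\liminf_{L\to\infty}\big(\sqrt r\,\sigma_S+N_S(P_S^LQ_0)\big)\ge\sqrt r\,\sigma(t)+\frac{f+\beta+\lambda G(t)}{\kappa_p}\ge\frac{\Psi+f}{\kappa_p}.\tag{C.9}$$
The constant $\kappa_p$ does not depend on $S$ and tends to 1 as $p\to\infty$. Together, (C.7)–(C.9) prove (C.1). $\square$

## Appendix D. Proofs in Section 4.2

### D.1. Proof of Theorem 4.4

If $F_{\rm l}=0$, take $S=\emptyset$ and use (A.1). Otherwise, for $a\in\{1,2\}$, apply Lemma 3.1 with $\tau=F_{\rm l}/(\sqrt a\,F_{\rm h})$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\sqrt{1+ac_S}\,\|Q_0-u\|+N_S(u)\big]\le\sqrt{(1+a\tau)(F_{\rm h}^2+F_{\rm l}^2/\tau)}+F_{\rm l}=F_{\rm h}+(1+\sqrt a)F_{\rm l}.$$
The right side equals $(1+\sqrt a(1-\theta))N(Q_0)$, and some realization of $(S,u)$ does at least as well as the expectation. The case $a=1$ proves (4.3). The case $a=2$ proves (4.4), because Lemma 3.2 gives
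$$\sqrt{1+c_S}\,\sigma_S+N_S(P_SQ_0)\le\sqrt{1+2c_S}\,\|Q_0-u\|+N_S(u).\qquad\square$$

### D.2. Proof of Theorem 4.5

By (4.3), we have $\mathsf{MSE}^*\le\mathsf{MSE}^{(K+1)}\le\mathsf{MSE}^{(K)}\le4\,\mathsf{MSE}^*$. It remains to construct ensembles with $\mathsf{MSE}^{(K)}/\mathsf{MSE}^{(K+1)}\to4$.

**Step 1: The ensemble.** Let $L$ be a large integer, and put $\epsilon=L^{-4}$ and $M=L^{3K+8}$. Take independent centered Gaussian variables $Z,E_1,\dots,E_{K+1},\xi_1,\dots,\xi_M$ with
$$\|Z\|^2=L^2,\qquad\|E_l\|^2=L^{-3l-1}\ \ (l\le K),\qquad\|E_{K+1}\|^2=L^{-3K-5},\qquad\|\xi_j\|=1 .$$
Let $\bar\xi$ be the average of the $\xi_j$. The models and their costs are
$$\begin{aligned}
Q_0&=Z+\textstyle\sum_{l=1}^K2^{-l}E_l+E_{K+1},&&\text{cost }1,\\
Y_l&=Q_0-E_l\quad(l\in[K]),&&\text{cost }L^{3l},\\
X_j&=Z+(\xi_j-\bar\xi)/\sqrt\epsilon\quad(j\in[M]),&&\text{cost }\epsilon .
\end{aligned}$$
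Their span contains $Z$, every $E_l$, and every $\xi_j-\bar\xi$. It thus has dimension $M+K+1$, so the ensemble is nonsingular. The total cost is at most $2L^{3K+4}$.

In the decomposition
$$Q_0=\sum_{j}X_j/M+\sum_{l\le K}2^{-l}(Q_0-Y_l)+E_{K+1},$$
assign the terms to the singletons $\{X_j\}$, the pairs $\{Q_0,Y_l\}$, and the full group. This uses $K+1$ high-fidelity groups, so
$$\sqrt{B\,\mathsf{MSE}^{(K+1)}}\le\sqrt{1+L^{-2}}+2\sqrt{2/L}.\tag{D.1}$$

**Step 2: An unused range of costs.** Let $\mathcal F$ have at most $K$ groups containing $Q_0$. Consider the disjoint intervals
$$I_k=[L^{3k},L^{3k+3})\quad(k\le K),\qquad I_{K+1}=[L^{3K+3},\infty).$$
Fix $k\in[K+1]$ such that none of these groups has its cost in $I_k$.

Let a group $T$ contain $m$ of the models $X_j$. Given numbers $a,e_1,\dots,e_{K+1}$, there is a vector $z_T\in H$ such that
$$\langle z_T,Z\rangle=a,\qquad\langle z_T,E_l\rangle=e_l,\qquad\langle z_T,X_j\rangle=1\quad(X_j\in T),$$
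$$\|z_T\|^2=\frac{a^2}{L^2}+\sum_l\frac{e_l^2}{\|E_l\|^2}+(1-a)^2\,\epsilon m\,\frac M{M-m}.\tag{D.2}$$
Here we require $m<M$ unless $a=1$, in which case the last term is omitted. To construct $z_T$, take the appropriate multiples of $Z$ and the $E_l$, and add $\sum_j\eta_j\xi_j$. Choose $\eta_j=(1-a)\sqrt\epsilon$ for $X_j\in T$, and choose the remaining $\eta_j$ equal to each other so that $\sum_j\eta_j=0$. Unspecified values $e_l$ below are zero.

Let $z$ be this vector with $a=1$ and with $e_k=2^k$ if $k\le K$, or $e_k=1$ if $k=K+1$. It does not depend on $T$, and
$$\langle z,Q_0\rangle=2,\qquad\langle z,X_j\rangle=1,\qquad\langle z,Y_l\rangle=2-2^k\mathbf 1_{\{l=k\}}.\tag{D.3}$$

**Step 3: The dual constraints.** If $z_T$ reproduces (D.3) for the models in $T$, then $P_Tz=P_Tz_T$, so $\|P_Tz\|\le\|z_T\|$. Note also that $c_T<L^{3K+3}$ implies $m<M/L$. Every $T\in\mathcal F$ falls into one of four cases.

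1. *$c_T<L^{3k}$.* Then $T$ contains no $Y_l$ with $l\ge k$. Take $a=0$ if $T$ consists only of models $X_j$. Otherwise take $a=2$, and note that $c_T\ge1$. In both cases, $\|z_T\|^2\le\big(4L^{-2}+\frac L{L-1}\big)c_T$.

2. *$k\le K$ and $c_T\ge L^{3k+3}$.* Take $z_T=z$. Then $\|z\|^2=L^{-2}+4^kL^{3k+1}\le c_T$ for large $L$.

3. *$k\le K$ and $c_T\in I_k$.* Then $T$ contains neither $Q_0$ nor any $Y_l$ with $l>k$. Take $a=0$ and $e_l=-2^k$ for $l<k$. This gives $\langle z_T,Y_k\rangle=2-2^k$ and $\langle z_T,Y_l\rangle=2$ for $l<k$. Moreover, $\|z_T\|^2\le\big(K4^KL^{-2}+\frac L{L-1}\big)c_T$.

4. *$k=K+1$ and $c_T\in I_{K+1}$.* Then $T$ does not contain $Q_0$. Take $a=1$ and $e_l=-2^K$ for $l\le K$. This gives $\langle z_T,Y_l\rangle=2$ for all $l$. Moreover, $\|z_T\|^2\le L^{-2}+K4^KL^{3K+1}\le c_T$ for large $L$.

Thus $\|P_Tz\|^2\le(1+O_K(1/L))\,c_T$ for all $T\in\mathcal F$, uniformly in $\mathcal F$. By (2.2),
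$$\sqrt{B\,\mathsf{MSE}^{(K)}}\ge2-O_K(1/L).$$
Together with (D.1), this proves that both suprema equal 4.

**Step 4: Making each low-fidelity model cheap.** Fix an integer $D>L^{3K}$. Replace each $Y_l$ by the $D$ models
$$Y_l/D+\Theta(\zeta_{l,i}-\bar\zeta_l),\qquad i\in[D],$$
each of cost $L^{3l}/D<1$. Here the $\zeta_{l,i}$ are new independent standard normal variables, $\bar\zeta_l$ is their average over $i$, and $\Theta$ is large. The ensemble remains nonsingular. The pieces sum to $Y_l$, so (D.1) still holds.

Map each new group $T$ to an old group $T'$ by retaining $Y_l$ exactly when all its pieces belong to $T$. Then $c_{T'}\le c_T$, and the number of high-fidelity groups in a family does not increase. Choose $z$ and $z_{T'}$ as above for the image family, with $z_\emptyset=0$.

The vector $z_{T'}$ has the same inner products as $z$ with all models in $T$, except possibly the pieces of an incomplete $Y_l$. For each $l$, any proper subset of the vectors $\zeta_{l,i}-\bar\zeta_l$ is linearly independent. These inner products can therefore be corrected by adding a vector of norm $O(1/\Theta)$ from their span, which is orthogonal to all other models. Letting $\Theta\to\infty$ for fixed $L$ and $D$ recovers the bound of Step 3. $\square$
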